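# Near-Optimal Crowd-Powered Filtering with Distinct Workers: Deterministic Schemes and Their Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study binary filtering by a finite crowd of conditionally independent workers with known, distinct error rates. The goal is to minimize expected cost subject to an error threshold $\tau$. The known optimal strategies require exponentially large tables, while the compact posterior-based strategies have no guarantee for distinct workers.

For every feasible $\tau>0$, we deterministically compute an explicit table with error at most $(1+\varepsilon)\tau$ and cost at most $1+\varepsilon$ times the optimum. The running time is a fixed polynomial in the input length times $2^{\mathrm{poly}(1/\varepsilon,\log(1/\tau))}$. The result holds when workers arrive at random, and also when the strategy picks workers who have individual prices.

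Neither scheme can be made polynomial in $1/\varepsilon$. With random arrivals, a table may need $2^{\varepsilon^{-\Omega(1)}}$ states. With picked workers, a fully polynomial scheme would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1. INTRODUCTION

Many data processing systems rely on people to decide whether an item has some property. People make mistakes and must be paid, so such a system needs a *filtering strategy*: a rule that says when to buy another answer and when to decide.

CrowdScreen [2] computes optimal strategies for identical workers. Parameswaran, Boyd, Garcia-Molina, Gupta, Polyzotis and Widom [1] consider $r$ distinct workers and at most $m$ questions per item. They offer two representations:

- *Answer-record:* The state lists who gave which answer. An optimal strategy is found in time $O(m^{7r}r\log m)$ [1, Theorem 3.1]. The same bound holds when workers can be picked [1, Theorem 5.2].
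- *Posterior-based:* The state consists of a discretized posterior and the cost so far. This is asymptotically optimal for infinite classes of workers [1, Theorem 4.6]. As those authors explain, the guarantee does not extend to distinct workers, because the state forgets who is still available.

We show that a small amount of additional memory gives a near-optimal strategy for distinct workers. Call a strategy *$\varepsilon$-optimal* if it respects the cap $m$, has error at most $(1+\varepsilon)\tau$, and costs at most $1+\varepsilon$ times as much as the best strategy with error at most $\tau$. Table 1 lists our results.

| Setting | Exact algorithm [1] | $\varepsilon$-optimal table, deterministic | Lower bound |
|---|---|---|---|
| Random arrivals | $O(m^{7r}r\log m)$ | $\mathrm{poly}(I)\,2^{O(\Lambda^6/\varepsilon^3)}$ | $2^{\varepsilon^{-\Omega(1)}}$ states |
| Picking workers | $O(m^{7r}r\log m)$ | $\mathrm{poly}(I)\,2^{O(\Lambda^5/\varepsilon^2)}$ | no $\mathrm{poly}(I,1/\varepsilon,1/\tau)$ time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |

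Table 1: Comparison of complexity. Here $I$ is the input length and $\Lambda=\lceil4\ln(1/(\varepsilon\tau))\rceil$.

The error rates and prices are arbitrary. If error $\tau+\varepsilon$ is acceptable, we can run the schemes with threshold $\tau+\varepsilon/2$ and accuracy $\varepsilon/3$. The time is then $\mathrm{poly}(I)\,2^{\mathrm{poly}(1/\varepsilon)}$ for every feasible $\tau\ge0$.

**Contributions:** The paper is organized as follows.

- We round worker abilities to a coarse grid, with a loss independent of the number of questions (Section 3).
- We introduce the *summary-based* representation and prove that it is near-optimal for random arrivals (Section 4).
- We treat picking workers and limits on latency (Section 5).
- We prove the two lower bounds (Section 6).
- We discuss related work and the origins of our tools (Section 7).

## 2. PRELIMINARIES

An item has a hidden value $V\in\{0,1\}$, with $\Pr[V=1]=s$. We write $P_v$ and $E_v$ for probability and expectation given $V=v$. Worker $i$ has false positive rate $e_0(i)$ and false negative rate $e_1(i)$. Answers are independent given $V$, and each worker answers at most once. All input numbers are rational.

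A strategy asks at most $m\le r$ questions and returns Pass or Fail. It may randomize and may use its entire history. Its *error* is the probability that its decision disagrees with $V$.

**Problem 1 (Abilities).** *Each question costs 1 and is answered by a uniformly random unasked worker, whose identity is revealed. Minimize expected cost subject to error at most $\tau$.*

**Problem 2 (Picking Workers).** *The objective is the same, but the strategy chooses an unasked worker $i$ and pays $c_i>0$.*

We assume that $\tau>0$ is feasible and let $\Theta$ denote the optimal cost. The error constraint in [1] is strict, which can only increase the optimum.

**Tables:** A *table* is a strategy with finitely many states. Each state has a distribution over actions. The distribution of the next state depends on the current state, the action, the worker and the answer.

We use the path-flow method of [1] in its standard general form [3].

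**Fact 2.1 (Path Flows).** *Consider a finite acyclic decision process with rational data. Suppose the state determines the posterior of $V$, the available actions, their costs and their transition probabilities. Then a cheapest strategy meeting an error threshold can be taken to be a table on these states. It can be found in time polynomial in the size of the process.*

Indeed, the probabilities of state-action pairs satisfy flow conservation, cost and error are linear in them, and every flow is realized by a table.

**Strengths:** A worker whose answer is independent of $V$ is *blank*. For any other worker, relabel the answers so that YES favors $V=1$. The log-likelihood ratio $X=\ln(P_1/P_0)$ is then $a$ for YES and $-b$ for NO, with $a,b\in(0,\infty]$. We call $(a,b)$ the worker's *strengths*. They determine the worker:

$$P_1(\text{YES})=\frac{1-e^{-b}}{1-e^{-a-b}},\qquad P_0(\text{YES})=e^{-a}P_1(\text{YES}).\tag{1}$$

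The worker's *weight* is $h=(1-e^{-a})(1-e^{-b})$. Blank workers have $a=b=h=0$.

The *affinity* of an observation is $\sum\sqrt{P_0P_1}$, summed over its outcomes. Affinity is an upper bound on $\sum\min(P_0,P_1)$. If it equals $1-x$, the total variation distance between $P_0$ and $P_1$ is at most $\sqrt{2x}$.

**Lemma 2.2.** *Consider a worker with strengths $(a,b)$ and weight $h$.*

1. *Without knowing $V$, one can turn its answer into that of any worker with strengths $a'\le a$ and $b'\le b$.*
2. *Its two answer distributions are within total variation distance $\min(a,b)$.*
3. *Its affinity lies in $[1-h,\,1-h/8]$.*
4. *If $a,b\le A$ and $A\ge1$, then $|E_vX|$ and $E_vX^2$ are $O(A^2h)$.*

*Proof.* Part 1 is Blackwell's comparison [4]. The point $(P_0(\text{YES}),P_1(\text{YES}))$ of the weaker worker lies in the triangle spanned by $(0,0)$, $(1,1)$ and the point of the stronger one. So we can mix "say NO", "say YES" and "copy the answer".

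For part 2, Equation 1 gives the distance as $h/(1-e^{-a-b})\le\min(a,b)$.

For part 3, put $x=e^{-a/2}$ and $y=e^{-b/2}$. The affinity is
$$\frac{x+y}{1+xy}=1-\frac{h}{(1+x)(1+y)(1+xy)}.$$

For part 4, we have $E_1X\ge0\ge E_0X$ and $E_1X-E_0X=(a+b)h/(1-e^{-a-b})$. Also $P_v(\text{YES})\le h/(1-e^{-a})^2$, and symmetrically for NO. Now apply $z/(1-e^{-z})\le1+z$. □

**Bookkeeping:** We take $\varepsilon$ below a small absolute constant and prove guarantees of the form $1+O(\varepsilon)$. Rescaling $\varepsilon$ then gives the theorems. All hidden constants are absolute. Put
$$\kappa=\varepsilon\tau,\qquad\Lambda=\lceil4\ln(1/\kappa)\rceil,\qquad\gamma=\kappa^{20}.$$

A strategy is *good* if its error is at most $(1+O(\varepsilon))\tau$, its expected cost is at most $(1+O(\varepsilon))\Theta$, and it pays $O(\Theta/\kappa)$ whatever the answers. To obtain one, halt an optimal strategy just before its payments would exceed $\Theta/\kappa$. By Markov's inequality, this adds at most $\kappa$ to the error. We will transform this strategy a constant number of times.

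**Lemma 2.3 (Transfer).** *Let $\mathcal F$ be good. Suppose a strategy $\mathcal F'$ is coupled with a simulated run $R$ of $\mathcal F$ so that:*

- *for each $v$, any set of runs with true probability $p$ contains $R$ with probability at most $(1+O(\varepsilon))p+O(\kappa^2)$;*
- *$\mathcal F'$ always pays at most $(1+\varepsilon)\,\mathrm{cost}(R)+O(\varepsilon\Theta)$;*
- *$\mathcal F'$ returns the decision of $R$, except with probability $O(\kappa^2)$.*

*Then $\mathcal F'$ is good.*

*Proof.* For the error, apply the first condition to the runs with a wrong decision. For the cost, apply it to the runs costing more than $x$, and integrate over $0\le x\le O(\Theta/\kappa)$. □

Fix a constant $C$ that exceeds, by at least 2, every hidden constant in the error bounds of our good strategies. If $\min(s,1-s)\le(1+C\varepsilon)\tau$, we decide from the prior at no cost. We therefore assume that all these strategies, and the optimal one, have

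$$\text{error}\le\min(s,1-s)-2\kappa.\tag{2}$$

## 3. ROUNDING WORKER ABILITIES

This section applies to both problems.

**Solution Intuition:** A worker-by-worker analysis of rounding accumulates a loss over as many as $r$ questions. We instead view all the answers as pieces of one Brownian path. Weakening every worker by the same factor then amounts to a small change of drift.

**Brownian Workers:** Let $Y$ be a Brownian motion started at 0, with unit variance and drift $(V-\frac12)\theta$, where $0<\theta\le1$. Let $\sigma$ be a stopping time no later than the exit from some bounded interval. By Girsanov's formula, the path up to $\sigma$ has density

$$Z_\theta=\exp\left(\pm\theta Y_\sigma/2-\theta^2\sigma/8\right)\tag{3}$$

relative to driftless motion, with the plus sign for $V=1$. Its log-likelihood ratio is therefore $\theta Y_\sigma$. This has two consequences:

- **(B1)** The side through which $Y$ leaves $(-b,a)$ is the answer of a worker with strengths $(\theta a,\theta b)$.
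- **(B2)** Given that side, the law of the path up to the exit does not depend on $V$.

By taking limits, (B1) also holds for infinite strengths, where an infinite end is reached by drifting to it.

**Rounded Instance:** Put $\eta=\varepsilon/\Lambda$ and $\nu=\ln(1+\eta\kappa^2/r)$. The *grid* consists of the numbers $g\nu$, where $g$ is a positive integer with at most $\lceil\log_2(1/\eta)\rceil+1$ significant binary digits. Each interval $[x,2x]$ contains $O(1/\eta)$ grid points. Rounding $x\ge\nu/\eta$ down to the grid leaves at least $(1-2\eta)x$.

Make every worker with $\min(a,b)<\nu/\eta$ blank. For every other worker, cap both strengths at $2\Lambda$ and round them down to the grid. Since $e^\nu$ is rational, the new error rates are rational, with $\mathrm{poly}(I,1/\kappa)$ bits. By Lemma 2.2(1), any table for the rounded workers can be run exactly with the original workers, using no additional states.

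**Lemma 3.1 (Rounding).** *The rounded instance has a good strategy.*

*Proof.* Take a good strategy for the original workers. Generate its answers from successive increments of one path $Y$, using (B1) with $\theta=1$. Halt the run if $|Y|$ reaches $\Lambda$, and decide by the sign of $Y$. The path reaches the wrong boundary with probability at most $e^{-\Lambda}$, so the resulting procedure is good.

At position $x$, a question in this procedure waits for the exit from $(x-b',x+a')$, where
$$a'=\min(a,\Lambda-x),\qquad b'=\min(b,\Lambda+x).$$

Run the same procedure with $\theta=1-2\eta$, and let $\sigma$ be its final Brownian time. Since $|Y_\sigma|\le\Lambda$, Equation 3 gives $Z_\theta\le e^{\eta\Lambda}Z_1^{\theta^2}$. By Jensen's inequality under the driftless law, an event that had probability $p$ now has probability at most
$$e^{\eta\Lambda}p^{\theta^2}\le e^{\varepsilon}p^{1-4\eta}\le e^{5\varepsilon}\left(p+e^{-\Lambda}\right).$$
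The last step follows by treating $p\ge e^{-\Lambda}$ and $p<e^{-\Lambda}$ separately.

Each question now needs an answer with strengths $(\theta a',\theta b')$. A nonblank rounded worker supplies it exactly, by Lemma 2.2(1). For a blank worker, a coin supplies it within total variation $\nu/\eta\le\kappa^2/r$, by Lemma 2.2(2). Lemma 2.3 completes the proof. □

From here through Section 5, all workers are rounded. A worker is *heavy* if $h>\gamma^5$, and *light* otherwise. The *type* of a heavy worker is its pair of strengths. Both strengths lie in $[\gamma^5,2\Lambda]$, an interval with $O(\Lambda^2/\varepsilon)$ grid points. Hence there are
$$K=O(\Lambda^4/\varepsilon^2)$$
heavy types.

## 4. SUMMARY-BASED REPRESENTATION

We now solve Problem 1. We divide the questions into a few blocks and remember a short summary of each. Heavy workers are counted by type. The identities of light workers are forgotten.

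### 4.1 Checkpoints

Let $\bar h$ be the average weight of the workers. It is positive by Equation 2. Define
$$m'=\min\left(m,\lceil8\Lambda/\bar h\rceil\right),\qquad t_0=0,\qquad t_{j+1}=\min\left(m',\lfloor(1+\varepsilon)t_j+\kappa^5m'\rfloor+1\right).$$
These *checkpoints* reach $m'$ after $N=O(\Lambda/\varepsilon)$ steps. Block $j$ consists of questions $t_{j-1}+1,\dots,t_j$. Note that $m'\bar h\le9\Lambda$.

**Lemma 4.1.** *We have $\kappa^5m'=O(\varepsilon\Theta)$, and some good strategy stops only at checkpoints.*

*Proof.* Let $\mathcal F$ be good, and put $t=\lfloor\kappa^2/(2\bar h)\rfloor$. The record of the first $\min(t,r)$ arrivals has affinity at least $1-t\bar h$, so its two laws are within distance $\kappa$. Any decision based on this record has error at least $\min(s,1-s)-\kappa$.

By Equation 2, $\mathcal F$ must therefore ask more than $t$ questions with probability at least $\kappa$. Its cost is at least $\kappa(t+1)\ge\kappa^3/(2\bar h)$. Thus $m'=O(\Lambda\Theta/\kappa^3)$, which gives the first claim.

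Suppose $m'<m$. The affinity of the first $m'$ arrivals is the average, over all sets of $m'$ workers, of the product of their affinities. By Maclaurin's inequality it is at most $(1-\bar h/8)^{m'}\le e^{-\Lambda}$. Ending every longer run at $m'$ with the Bayes decision thus adds at most $e^{-\Lambda}$ to the error.

Finally, postpone each decision to the next checkpoint. A run of length $T$ now costs at most $(1+\varepsilon)T+\kappa^5m'$. □

### 4.2 Summaries

**Representation:** Choose $\omega\in[\varepsilon/(2N),\varepsilon/N]$ to be a rational multiple of $\nu$, and put $k_{\max}=\lceil\Lambda/\omega\rceil+2$. Let $X$ be the total log-likelihood ratio of a block. The block's *signal* is
$$\lfloor X/\omega+U_1+U_2\rfloor,\quad\text{clipped to }[-k_{\max},k_{\max}],$$
where $U_1,U_2$ are independent and uniform on $[0,1]$.

The top signal implies $X\ge\Lambda$, and the bottom signal implies $X\le-\Lambda$. Every other signal confines $X$ to an interval of length $3\omega$. Let $\psi_k(X)$ be the probability of signal $k$ given $X$. Then $|\psi_k'|=O(1/\omega)$, and $\psi_k'$ is $O(1/\omega^2)$-Lipschitz.

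The *summary* of a block consists of its signal and its number of heavy workers of each type. If more than $\gamma^{-6}$ heavy workers have arrived in total, the summary is replaced by the symbol "overflow", and the strategy returns Fail. The expected number of heavy arrivals is at most $9\Lambda/\gamma^5$, so overflow has probability $O(\kappa^5)$.

**Surrogate Process:** In the real process, the signals are independent given $V$ and the arrival order. The law of each signal depends on which light workers lie in its block.

The *surrogate process* draws the arrival order in the same way. It then draws the signals independently, each from its real law conditioned only on $V$ and the heavy counts of its block.

**Lemma 4.2 (Forgetting Light Workers).** *For each $v$, the real and surrogate laws of the arrival order and signals are within total variation $O(\kappa^5)$.*

*Proof.* Fix a block and its heavy counts. Its light workers form a uniformly random set $B$ of a known size $n$. Let $f_k(B)$ be the probability of signal $k$, given $B$ and $V=v$. The surrogate uses the mean of $f_k(B)$ instead.

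By Taylor's theorem and Lemma 2.2(4), adding or removing worker $i$ changes the probability of signal $k$ by $O(\Lambda^2h_i/\omega^2)$.

Obtain $B'$ from $B$ by exchanging a uniform member with a uniform light nonmember. (If either is missing, $B$ is deterministic and there is nothing to prove.) With $L$ light workers, this Bernoulli–Laplace chain has spectral gap $L/(n(L-n))\ge1/n$ [5]. Each exchanged worker is marginally uniform among the light workers, so
$$\operatorname{Var}f_k(B)\le\frac n2\,E\big(f_k(B)-f_k(B')\big)^2=O(\Lambda^4/\omega^4)\;E\sum_{i\in B}h_i^2 .$$
Averaged over the heavy counts, the last expectation is at most $\gamma^5m'\bar h\le9\Lambda\gamma^5$.

Apply Cauchy–Schwarz, and sum over the $O(\Lambda/\omega)$ signals and the $N$ blocks. The total variation distance is at most
$$O\left(N\Lambda^{7/2}\omega^{-3}\gamma^{5/2}\right)=O\left(\Lambda^{15/2}\varepsilon^{-7}\kappa^{50}\right)=O(\kappa^5).\qquad\square$$

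**Lemma 4.3 (Summaries Suffice).** *In the surrogate process, some good strategy sees only the summaries.*

*Proof.* Let $\mathcal F$ be the strategy of Lemma 4.1. On receiving a summary, we invent a full block for $\mathcal F$.

First, draw the block's sequence of workers from its conditional law, given the previously invented workers and the new heavy counts. This law does not involve $V$. The invented order and the observed signals then have exactly the surrogate joint law.

Next, draw the answers from their conditional law given these workers, the signal, and $V=0$. For the top signal, condition on $V=1$ instead. If the signal is impossible for these workers, use arbitrary answers.

By Lemma 4.2, at an additive loss of $O(\kappa^5)$ we may analyze this step as though the order and signals had their real law. There are three cases for each block:

- For an interior signal, the conditional laws of the answers under $V=0$ and $V=1$ agree within a factor $e^{3\omega}$.
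- For an extreme signal pointing toward the true $V$, we use the correct law.
- An extreme signal pointing the other way has probability at most $e^{-\Lambda}$, because $E_0e^X=E_1e^{-X}=1$.

A set of runs with true probability $p$ thus receives probability at most $e^{3\omega N}p+Ne^{-\Lambda}+O(\kappa^5)$. Since $\omega N\le\varepsilon$, $Ne^{-\Lambda}=O(\kappa^2)$, and overflow has probability $O(\kappa^5)$, Lemma 2.3 applies. □

### 4.3 Solution

There are $2^{O(K\Lambda)}$ possible summaries, and so $2^{O(NK\Lambda)}=2^{O(\Lambda^6/\varepsilon^3)}$ sequences of summaries. We use these sequences as the states of the surrogate process.

Its transition probabilities can be computed exactly. Heavy counts are multivariate hypergeometric. For the light workers, let $g_i(z)=E_vz^{X_i/\nu}$. The coefficient of $y^n$ in
$$\binom Ln^{-1}\prod_{i\text{ light}}\big(1+y\,g_i(z)\big)$$
is the generating function of their contribution to $X/\nu$. Its degree is $\mathrm{poly}(r/\kappa)$. We multiply it by the heavy workers' generating functions and apply $\psi_k$, which is rational at multiples of $\nu$.

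Now apply Fact 2.1 with threshold $(1+C\varepsilon)\tau$. By Lemma 4.3, the solution has surrogate cost at most $(1+O(\varepsilon))\Theta$. By Lemmas 4.1 and 4.2, running it in the real process changes its error by $O(\kappa^5)$ and its cost by $O(\kappa^5m')=O(\varepsilon\Theta)$.

The final table stores the past summaries, the number of questions, and the heavy counts and log-likelihood ratio of the current block. We have proved:

**Theorem 4.4 (Abilities).** *For every instance of Problem 1 with feasible $\tau>0$, an $\varepsilon$-optimal table can be computed deterministically in time $\mathrm{poly}(I)\,2^{O(\Lambda^6/\varepsilon^3)}$. A state of the table takes $O(\log r+\Lambda^6/\varepsilon^3)$ bits.*

**Discussion:** For fixed $\varepsilon$ and $\tau$, the time and the table size are polynomial in $r$, with an absolute exponent. The benchmark is the best strategy with access to the whole answer record.

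## 5. OTHER ASPECTS

### 5.1 Functionality: Picking Workers with Costs

**Solution Intuition:** In Problem 2 the light workers are chosen adaptively, so Lemma 4.2 is unavailable. We show instead that light workers of similar shape and similar price per unit of weight are interchangeable. They can therefore be bought in a fixed order.

**Representation:** By Equation 2, an optimal strategy asks a question with probability at least $\kappa$. Hence $\kappa\min_ic_i\le\Theta\le\sum_ic_i$. By trying powers of two, we may assume that we know some $\hat\Theta\in[\Theta,2\Theta]$.

Put $H=8\Lambda$. We discard blank workers and arrange the others in *queues*. Each heavy type forms a queue, sorted by increasing price. Light workers share a queue when they have the same shape and the same band:

- *Shape:* A worker is *diffusive* if $a,b\le\gamma$. Otherwise exactly one strength exceeds $\gamma$, and the shape records which one it is and its value.
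- *Band:* A worker is *cheap* if $c_i/h_i\le\varepsilon\hat\Theta/H$, and *dear* if $c_i/h_i>\hat\Theta/(\kappa\gamma)$. The ratios in between are divided into $O(\Lambda/\varepsilon)$ bands, each spanning a factor of at most $1+\varepsilon$.

Light queues are sorted by decreasing weight. There are $Q=O(\Lambda^4/\varepsilon^2)$ queues in all.

Cut each light queue into consecutive *bundles* with weights in $[\gamma^5,2\gamma^5]$, allowing a lighter last bundle. Each heavy worker is a bundle on its own. A *queue strategy* repeatedly buys the next bundle of some queue. It asks at most $m$ workers, of total weight at most $H+1$.

**Lemma 5.1 (Exchange).** *Some queue strategy is good.*

*Proof.* Start with a good strategy. Halt it once its total weight reaches $H$, and decide by the sign of the log-likelihood ratio.

For any run, $\sqrt{P_0P_1}$ is the product of its workers' affinities times the probability of that run when answers are drawn proportionally to $\sqrt{P_0P_1}$. Summing over the halted runs and using Lemma 2.2(3), the added error is at most $e^{-H/8}=e^{-\Lambda}$. The resulting strategy $\mathcal F$ is good and uses weight at most $H+1$.

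*Sources.* Give each light queue a continuous-time *source*, independently given $V$. We describe how to *read* a worker's answer from the source, and how to *write* a piece of the source from a worker's answer. Neither operation requires knowing $V$.

For a diffusive queue, the source is the Brownian motion of Section 3 with $\theta=1$. To read, advance until the increment leaves $(-b,a)$. To write, sample a path conditioned to leave on the side given by the answer. Both operations are exact, by (B1) and (B2).

Without drift, the exit time $\sigma$ has mean $ab$ and second moment $ab(a^2+3ab+b^2)/3$. The density in Equation 3 lies between $e^{-\gamma/2}(1-\sigma/8)$ and $e^{\gamma/2}$. Consequently,
$$E_v\sigma=(1+O(\gamma))h,\qquad E_v\sigma^2=O(\gamma^2h).$$
Put $\beta=\sqrt\gamma$, and consider any adaptively chosen sequence of diffusive workers with total weight at most $H+1$. The accumulated bias $O(\gamma H)$ is below $\beta/6$. Doob's maximal inequality therefore gives

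$$P_v\Big[\max_n\Big|\sum_{j\le n}(\sigma_j-h_j)\Big|>\beta/3\Big]=O(\gamma H).\tag{4}$$

For a queue with common strength $a>\gamma$, the source is a Poisson process. Its rate is $\mu=(1-e^{-a})^{-2}\le4/\gamma^2$ when $V=1$, and $e^{-a}\mu$ when $V=0$. To read, inspect the next interval of length $h$ and say YES if it contains a point. To write, produce an interval of length $h$, with one uniform point if the answer is YES and none otherwise.

With $p=\mu h$, Equation 1 gives $P_1(\text{YES})=p/(1+e^{-a}p)$. So each operation is correct within total variation $O(p^2)=O(\gamma h)$, under either value of $V$. Queues with common strength $b>\gamma$ are symmetric.

*The simulation.* The queue strategy $\mathcal F'$ keeps a tape for each light queue. The tape begins with a stretch of length $\beta$, which $\mathcal F'$ generates itself as if $V=0$. It answers the requests of $\mathcal F$ as follows.

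- For a blank worker, it tosses a coin.
- For a heavy worker, it asks the next worker of the same type.
- For a light worker, let $W$ be the total weight that $\mathcal F$ has requested from this queue, including the present request. Unless the queue is dear, $\mathcal F'$ buys bundles as long as its own total weight from the queue stays at most $W$. It writes their answers onto the tape in queue order. It then reads the requested answer from the unread part of the tape.

If a tape runs out, $\mathcal F'$ returns Fail.

*Questions and payments.* In a light queue, $\mathcal F'$ buys no more weight than $\mathcal F$, and it takes the heaviest workers first. It therefore asks no more workers than $\mathcal F$, and the cap $m$ holds.

In heavy queues it pays no more than $\mathcal F$. In intermediate bands it pays at most $1+\varepsilon$ times as much. It pays $O(\varepsilon\Theta)$ in total for cheap workers, and nothing for dear ones.

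*Accuracy.* Fix $V$ and draw all the real answers in advance. Define each *full tape* to consist of three parts: the initial stretch, the pieces written from the longest queue prefix of weight at most $H+1$, and an independent infinite continuation of the source. Let $R$ be the run obtained by reading from the full tapes. Then $\mathcal F'$ follows $R$ unless one of its own tapes runs out.

An initial stretch of either kind of source has affinity at least $e^{-\beta/2}$. Replacing it by a stretch with the true $V$ costs at most $\sqrt\beta$ in total variation. Replacing the written Poisson pieces by exact ones costs $O(\gamma H)$ per queue. The full tapes are now exact sources. By the strong Markov property, $R$ then has the law of a true run, apart from $O(\gamma H)$ for Poisson reading.

It remains to bound the probability that a tape runs out. In a queue that is not dear, the bought weight is at least $W-2\gamma^5$. In a dear queue, $W=O(\gamma)$, since $\mathcal F$ pays $O(\Theta/\kappa)$. In both cases the bought weight is at least $W-\beta/3$.

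So a Poisson tape never runs out. For a Brownian tape, apply Equation 4 once to reading and once to writing. Except with probability $O(\gamma H)$, the reading position is always at most $W+\beta/3$, while the available length is at least
$$\beta+(W-\beta/3)-\beta/3=W+\beta/3.$$

All these losses sum to $O(Q(\gamma^{1/4}+\gamma H))=O(\kappa^2)$, so Lemma 2.3 applies. □

**Solution:** The state of a queue strategy consists of its bundle counts and its total log-likelihood ratio. Each count is at most $(H+1)/\gamma^5+1$. The ratio is a multiple of $\nu$ with absolute value at most $2\Lambda r$. There are thus $\mathrm{poly}(r)\,2^{O(Q\Lambda)}$ states, and transition probabilities are computed by convolution.

For each guess $\hat\Theta$, apply Fact 2.1 with threshold $(1+C\varepsilon)\tau$. The computed cost and error are exact for every guess, so we keep the cheapest feasible solution. The table also stores its position in the current bundle. We obtain:

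**Theorem 5.2 (Picking Workers with Costs).** *For every instance of Problem 2 with feasible $\tau>0$, an $\varepsilon$-optimal table can be computed deterministically in time $\mathrm{poly}(I)\,2^{O(\Lambda^5/\varepsilon^2)}$.*

### 5.2 Functionality: Latency

As in [1, Section 5.5], suppose that questions are posted in batches and that the number of batches is limited.

**Corollary 5.3 (Latency).** *The running times of Theorems 4.4 and 5.2 also hold with such a limit. The table respects the limit exactly, and is $\varepsilon$-optimal relative to strategies that respect it.*

*Proof.* None of our transformations adds a batch. The truncations omit or shorten a final batch. In Lemma 3.1, the answers of a batch are processed one at a time after they arrive. In Lemma 4.1, each batch is extended to a checkpoint, and surplus answers are saved for later requests. Lemma 4.3 works block by block. In Lemma 5.1, purchases depend only on the workers requested, so they can be made within the same batch.

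In the linear programs, we add the number of batches used to the state. An action is now a later checkpoint or a vector of bundle counts. These changes fit within the stated bounds. □

## 6. LOWER BOUNDS

### 6.1 Size of the Representation

We show that the table of Theorem 4.4 must, in the worst case, be exponential in a power of $1/\varepsilon$.

**Intuition:** We use almost identical workers. Whether the last question is worth asking will depend on an arbitrary query about the workers seen so far. The query is selected by the worker who answers just before that decision.

**Theorem 6.1 (States).** *There is a constant $c>0$ such that, for every sufficiently small $\varepsilon$, some feasible instance of Problem 1 with $\tau\ge1/8$ and $r=\mathrm{poly}(1/\varepsilon)$ has no $\varepsilon$-optimal table with fewer than $2^{\varepsilon^{-c}}$ states.*

*Proof.* Let $n$ be large. Create $n$ *data workers*, numbered $1,\dots,n$. For each pair $(x,y)\in\{1,\dots,n+1\}\times\{0,\dots,n^2\}$, create $n$ *query workers*. Put $m=\lfloor r/4\rfloor+2$, and call the sequence of the first $m-2$ arrivals the *prefix*.

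By Hoeffding's inequality, with probability at least $1/2$ the prefix contains fewer than $n/2$ workers of every pair. Among these prefixes, let $N^*$ be a most likely number of unasked query workers. Assign two integers to each worker:
$$(k_i,d_i)=\begin{cases}(-j,\ 0)&\text{for data worker }j,\\ \big((N^*-1)x+y,\ x\big)&\text{for a query worker }(x,y).\end{cases}$$

Restrict to the prefixes above that leave $N^*$ query workers. Among them, let $(D^*,K^*)$ be a most likely value of
$$\Big(\sum_{i\text{ in the prefix}}d_i,\ \sum_{i\text{ an unasked query worker}}k_i\Big).$$
Call the prefixes with this value *regular*. All these integers are polynomially bounded, so a prefix is regular with probability at least $1/\mathrm{poly}(n)$.

*Error rates.* Let $B=1-1/(10m)$ and $w=n^{-C_1}$, where $C_1$ is a large integer constant. Worker $i$ multiplies the odds of $V=1$ by $A_i=2(1+w)^{k_i}$ on YES, and by $B_i=B(1+w)^{d_i}$ on NO. The prior odds are $\frac12B^{-(m-1)}(1+w)^{-D^*}$.

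The false positive rate of worker $i$ is $q_i=(1-B_i)/(A_i-B_i)$. It is within a factor $1\pm w\,\mathrm{poly}(n)$ of $q=(1-B)/(2-B)$. Here and below, the polynomials multiplying $w$ do not depend on $C_1$.

For any arrival order, the first $m$ answers are all NO with probability at least $1/2$. At odds $z<1$, asking worker $i$ reduces the expected posterior error by

$$q_i\,(zA_i-1)_+/(1+z).\tag{5}$$

*The last decision.* Suppose that a regular prefix is followed by a query worker $(x,y)$, and that all answers are NO. Then $z=\frac12(1+w)^x$, and Expression 5 equals
$$\tfrac23qw\,\big[(x+k_i)_+\pm w\,\mathrm{poly}(n)\big].$$
Let $f(x)=\sum_j(x-j)_+$, summed over the unasked data workers. Summing over all $r-m+1$ unasked workers gives
$$\sum_i(x+k_i)_+=f(x)+(N^*x+K^*)-(N^*x+y)=f(x)+K^*-y.$$

Consider the objective $\text{cost}+\lambda\cdot\text{error}$, where
$$\lambda=\frac{3(r-m+1)}{2qw\,(K^*-\frac12)}.$$
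For large $C_1$, asking the last question is optimal exactly when $f(x)\ge y$. The wrong choice loses at least $1/(4K^*)$.

At every earlier all-NO history, we have $z<1$ and $zA_i-1=\Omega(1/m)$ for all $i$. One more question then reduces the error by $\Omega(q/m)$. For large $C_1$, stopping at such a history loses at least 1.

*The threshold.* Let $\tau$ be the error of a strategy that minimizes this objective. The cost of that strategy is then $\Theta$. After $m$ NO answers the odds are close to $1/2$, so the posterior error is at least $1/4$. Hence $\tau\ge1/8$.

An $\varepsilon$-optimal table exceeds the minimum objective by at most $\varepsilon(m+\lambda)$. By averaging, we can fix its random choices at each step and preserve this bound. This gives a deterministic table on the same states, whose rules may depend on the step number.

*Counting states.* Call a regular prefix *clean* if, on NO answers, the table keeps asking through question $m-1$, and then makes the right last decision whichever query worker has just arrived.

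The excess objective of a strategy is the expected sum of the losses of its individual decisions, and these losses are nonnegative. Therefore
$$\varepsilon(m+\lambda)\ge\Pr[\text{the prefix is regular but not clean}]\cdot\frac1{2r}\cdot\frac1{4K^*}.$$
If $\varepsilon\le n^{-C_2}$ for a large constant $C_2$, it follows that clean prefixes have probability at least $1/\mathrm{poly}(n)$.

Take two clean prefixes that leave different sets of data workers, with functions $f$ and $f'$. The difference $f(x+1)-f(x)$ counts the unasked data workers $j\le x$. So the functions differ at some $x\le n+1$, say $f(x)>f'(x)$.

Some query worker $(x,f(x))$ lies in neither prefix. After that worker says NO, the table must ask in the first case and stop in the second. The two prefixes therefore lead to different states.

Finally, reveal one data worker at a time whether it lies in the prefix. Each outcome has conditional probability at most $4/5$. Any particular set of data workers thus occurs with probability at most $(4/5)^n$, and the table has at least $(5/4)^n/\mathrm{poly}(n)$ states. Take $n=\lfloor\varepsilon^{-1/C_2}\rfloor$. □

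**Discussion:** On NO answers, all regular prefixes give the same posterior and the same cost. So the posterior-based representation is not $\varepsilon$-optimal on this instance, even without discretization. The theorem concerns stored states. It does not bound the running time of a program that keeps the whole answer record.

### 6.2 Hardness of Picking Workers

For Problem 2, we can rule out such programs as well.

**Theorem 6.2 (Hardness).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm returns an $\varepsilon$-optimal strategy for Problem 2 with probability $3/4$ in time $\mathrm{poly}(I,1/\varepsilon,1/\tau)$. This holds even if the strategy may be any program with such a running time.*

*Proof.* We reduce from 3-Partition, which is NP-complete in unary [6]. The input consists of integers $x_1,\dots,x_{3n}\in(T/4,T/2)$ with sum $nT$. The question is whether they split into $n$ groups of sum $T$. Put
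$$k=4nT^2+1,\qquad\rho=1-\frac1{10k(n+1)T},\qquad w=-\ln\rho,\qquad\Delta=nT^3(k-1)w^3.$$
Then $\rho^{k(n+1)T}\ge0.9$, and $1/\Delta$ is polynomially bounded. Let $s=1-1/k$ and $m=r$, and use these workers:

| Worker | $e_0$ | $e_1$ | Price |
|---|---|---|---|
| Small, one for each $x_i$ | $\rho^{kx_i}$ | $0$ | $1-\rho^{x_i}$ |
| Large, $n+1$ copies | $0$ | $\rho^{kT}$ | $1-\rho^{(k-1)T}$ |
| Expert | $0$ | $0$ | $2$ |

Each small or large worker has one answer that reveals $V$ and one that is inconclusive. Let $u_0$ be the total size of the small workers asked, and let $u_1$ be $T$ times the number of large workers asked. All their answers are inconclusive with probability
$$M=\tfrac1k\rho^{ku_0}+\left(1-\tfrac1k\right)\rho^{ku_1}.$$

*Strategies without error.* A cheapest such strategy asks workers in some order until $V$ is revealed, ending with the expert. Inserting an unused worker just before the expert costs at most that worker's price. It lowers $M$ by at least $0.9$ times that price, and the expert costs 2. So the best order includes every worker.

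Let $G=\rho^{u_0+(k-1)u_1}$, the geometric mean corresponding to $M$. Taylor's theorem for the exponential gives
$$0.45\,(k-1)w^2(u_0-u_1)^2\le M-G\le0.5\,(k-1)w^2(u_0-u_1)^2.$$
Asking worker $i$ multiplies $G$ by exactly $1-c_i$, so the sum of the terms $c_iG$ telescopes. The cost of an order is therefore
$$C_0+\sum_{i\text{ small or large}}c_i\,(M-G),$$
where $M-G$ is evaluated just before $i$ is asked. The quantity $C_0=1-G_{\rm final}+2M_{\rm final}\le3$ does not depend on the order.

If a partition exists, alternate the large workers with its groups, starting with a large worker. Every large worker then starts at $u_0=u_1$, and every small worker starts at $|u_0-u_1|\le T$. Since $1-\rho^{x_i}\le wx_i$, the cost is at most $C_0+\Delta/2$.

If no partition exists, some large worker starts at $u_0\ne u_1$. Its price is at least $0.9(k-1)wT$, so every order costs at least $C_0+1.6\Delta$.

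*Strategies with small error.* On an inconclusive history, both values of $V$ have posterior probability at least $0.9/k$. A strategy with error $e$ therefore stops on such a history with probability at most $2ke$. Asking the expert there removes the error at an extra cost of at most $4ke$.

Choose a rational $\varepsilon=\tau$ between $\Delta/(200k)$ and $\Delta/(100k)$. An $\varepsilon$-optimal strategy costs at most $C_0+0.6\Delta$ if a partition exists, and at least $C_0+1.5\Delta$ otherwise. No run costs more than 3, so $O(\Delta^{-2})$ simulated runs distinguish the two cases. □

## 7. RELATED WORK

**Crowd Algorithms:** The closest work is [1], whose problems and path-flow linear program we use. Groz, Levin, Meilijson and Milo [7] give more scalable algorithms for the CrowdScreen setting [2]. We know of no earlier deterministic approximation scheme for Problem 1, and no earlier approximation scheme for Problem 2.

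**Sequential Testing:** Choosing experiments and a stopping time together has been studied for crowdsourcing [8], for active hypothesis testing [9], and for sensors with limits on average usage [10]. In those models an experiment remains available after use. The difficulty in our setting is that each worker answers only once.

**Optimal Stopping:** Chen and Goldberg [11] approximate stopping problems with payoffs in $[0,1]$ within an additive $\varepsilon$, using $e^{O(\varepsilon^{-2})}m^{O(1/\varepsilon)}$ simulator calls. Their method applies to a normalized Lagrangian relaxation of Problem 1. Related schemes cover online packing [12] and Bayesian stopping [13]. These methods are randomized and compute each decision by simulation. They also assume that the observations evolve independently of the actions, which excludes Problem 2.

**Stochastic Optimization:** Separating large items from small ones, and grouping the small ones, is a familiar plan from stochastic knapsack [14, 15] and random-order stopping [16]. Our use of Poisson approximation follows Li and Yuan [15]. The general scheme of Fu, Li and Xu [17] requires an internal value that never decreases, whereas a posterior moves in both directions.

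**Other Tools:** Representing an answer by a Brownian exit is Skorokhod's embedding, which Morris and Strack [18] apply to information acquisition. The counting step in Theorem 6.1 is a standard one-way communication argument [19].

## 8. CONCLUSIONS

We gave deterministic approximation schemes for binary filtering with distinct, conditionally independent workers, whether they arrive at random or are picked. For fixed $\varepsilon$ and $\tau$, the exponential dependence on the crowd size in [1] becomes a fixed polynomial, at the price of a factor $1+\varepsilon$ in cost and error. For tables in Problem 1, an exponential dependence on a power of $1/\varepsilon$ is unavoidable. For Problem 2, a fully polynomial scheme is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our constants are far too large for direct use. We leave open whether the factor $1+\varepsilon$ in error can be achieved by these tables without $\log(1/\tau)$ in the exponent. We also do not treat multi-valued scoring or latent difficulty.

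## 9. REFERENCES

[1] A. Parameswaran, S. Boyd, H. Garcia-Molina, A. Gupta, N. Polyzotis, and J. Widom. Optimal crowd-powered rating and filtering algorithms. *PVLDB*, 7(9), 2014.

[2] A. Parameswaran, H. Garcia-Molina, H. Park, N. Polyzotis, A. Ramesh, and J. Widom. CrowdScreen: Algorithms for filtering data with humans. In *SIGMOD*, 2012.

[3] E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall/CRC, 1999.

[4] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

[5] P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM Journal on Mathematical Analysis*, 18, 1987.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[7] B. Groz, E. Levin, I. Meilijson, and T. Milo. Filtering with the crowd: CrowdScreen revisited. In *ICDT*, 2016.

[8] X. Li, Y. Chen, X. Chen, J. Liu, and Z. Ying. Optimal stopping and worker selection in crowdsourcing: An adaptive sequential probability ratio test framework. arXiv:1708.08374.

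[9] M. Naghshvar and T. Javidi. Active sequential hypothesis testing. *Annals of Statistics*, 41, 2013.

[10] S. Li, X. Li, X. Wang, and J. Liu. Sequential hypothesis test with online usage-constrained sensor selection. arXiv:1601.06447.

[11] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[12] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[13] A. AmaniHamedani, A. Aouad, S. Işık, T. Kesselheim, and A. Saberi. Bayesian optimal stopping: Invincible prophets and achievable philosophers. arXiv:2611.26829.

[14] A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. In *SODA*, 2011.

[15] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

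[16] P. Dütting, E. Gergatsouli, R. Rezvan, Y. Teng, and A. Tsigonias-Dimitriadis. Prophet secretary against the online optimal. In *EC*, 2023.

[17] H. Fu, J. Li, and P. Xu. A PTAS for a class of stochastic dynamic programs. In *ICALP*, 2018.

[18] S. Morris and P. Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

[19] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
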